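# Reed–Muller Correctors of Constant Rate Are Asymptotically Optimal: A Closed-Form Output Min-Entropy and Selection Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** A corrector compresses $n$ independent raw bits, each of min-entropy at least $h$, into $k$ output bits. The worst-case output min-entropy of a linear corrector is determined by the weight distribution of its code, which is unknown for long Reed–Muller codes of constant rate. We prove that, as the length grows with the rate bounded away from 0 and 1, this min-entropy equals $-\log_2(2^{-k}+2^{-nh})+o(1)$, uniformly in $h$. No function with the same $n$ and $k$, linear or not, guarantees more than $o(1)$ additional bits. In particular, an output min-entropy of $k-0.001$ requires an input surplus $nh-k$ that tends to $10.494\ldots$ bits. The earlier method, a comparison with the erasure channel, cannot certify even a surplus of $O(\sqrt n)$. The same formula holds for explicit nested codes of length $2^m$ and every dimension in this rate range, and for explicit cyclic codes of length $2^m-1$.

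**Index Terms:** Min-entropy, true random number generator, linear correctors, Reed–Muller codes, weight distribution.

## I. Introduction

The noise source of a true random number generator usually produces biased bits, and the bias may drift from one bit to the next. When the bits are independent, a cheap remedy is a linear corrector [2], [3], which multiplies each block of $n$ raw bits by a generator matrix of a binary $[n,k]$-code $C$.

Grujić and Verbauwhede [1] determined exactly what such a corrector guarantees. If every raw bit has min-entropy at least $h$ and $(\mathfrak A_i)$ is the weight distribution of $C$, the worst-case output min-entropy is

$$
\mathrm H_C(h)=k-\log_2 W_C(2^{1-h}-1),\qquad W_C(z)=\sum_{i=0}^n\mathfrak A_i z^i. \tag{1}
$$

They then searched thousands of codes with available weight distributions for the best ones satisfying $\mathrm H_C(h)\ge k-0.001$.

Their data contain a coincidence. The average of $W_C(2^{1-h}-1)$ over all $[n,k]$-codes is about $1+2^{k-nh}$. A code with this average value meets the target once $nh-k$ reaches $10.494$. For the Reed–Muller code $[512,130,64]$, they report a required $h$ of $0.274447$, which gives $nh-k=10.517$. A highly structured code of modest minimum distance thus matches the average to within $0.03$ bits per block.

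We ask whether this persists at large lengths, where the weight distribution is out of reach.

### A. Our Contributions

We show that it does. For Reed–Muller codes with rate bounded away from 0 and 1, every fixed $a<1/2$, and all sufficiently large lengths,

$$
\left|\mathrm H_C(h)+\log_2\left(2^{-k}+2^{-nh}\right)\right|\le 2^{-n^a}\qquad\text{for all }0<h<1 .
$$

Up to an error of this size, no function from $n$ to $k$ bits does better. The main tool is a stability version of Samorodnitsky's comparison between weight enumerators and erasure decoding. It holds for every binary linear code.

The result also covers suitable codes between consecutive Reed–Muller codes. For fixed $h$ and large $n=2^m$, the search for an optimal corrector then reduces to taking a prescribed number of rows from one explicit matrix. These statements are asymptotic, and we do not compute the length from which they apply.

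## II. Preliminaries

### A. Notations and Definitions

We write $\log$ for $\log_2$, $I$ for the set of $n$ coordinates, $\bar S=I\setminus S$, and $\triangle$ for symmetric difference. Calligraphic letters denote random objects. The law of a random set containing each coordinate independently with probability $p$ is
$$\pi_p(S)=p^{|S|}(1-p)^{n-|S|}.$$

An *$h$-source* consists of $n$ independent bits, each of min-entropy at least $h$. For $f:\{0,1\}^n\to\{0,1\}^k$, let $P_f(h)$ be the largest probability of an output value over all $h$-sources, and let $\mathrm H_f(h)=-\log P_f(h)$. Put
$$z=2^{1-h}-1,\qquad z^\perp=2^h-1 .$$
For $0<h<1$, convexity gives $z<1-h$ and $z^\perp<h$.

We fix $0<\kappa<1/2$ and consider rates $R=k/n\in[\kappa,1-\kappa]$. Positive constants $c_i$ and all asymptotic notation depend only on $\kappa$, unless stated otherwise.

### B. Coding Theory

Let $\nu(S)$ be the dimension of the space of codewords supported in $S$, and let $\nu^\perp$ be the same function for the dual code. Adding one element to $S$ increases $\nu$ by 0 or 1. The function $\nu$ is supermodular, meaning that this increment is nondecreasing in $S$. Rank–nullity gives

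$$
\nu^\perp(\bar S)=\nu(S)+n-k-|S|. \tag{2}
$$

The generalized Hamming weights $d_t=\min\{|S|:\nu(S)\ge t\}$ increase strictly with $t$. The entropy of a uniform codeword after passing through an erasure channel with erasure probability $p$ is
$$\Phi(p)=\sum_S\pi_p(S)\nu(S).$$

Counting the codewords supported in a random set gives $W_C(z)=\sum_S\pi_z(S)2^{\nu(S)}$, a form of Greene's identity [5]. By (1) and (2),

$$
P_C(h)=\sum_S\omega_h(S),\qquad
\omega_h(S)=2^{-k}\pi_z(S)2^{\nu(S)}=2^{-nh}\pi_{z^\perp}(\bar S)2^{\nu^\perp(\bar S)}. \tag{3}
$$

The *active set* of $S$ is
$$T(S)=\{i:\nu(S\cup\{i\})>\nu(S\setminus\{i\})\}.$$
Whether $i\in T(S)$ depends only on $S\setminus\{i\}$. The set $S\cap T(S)$ is the union of the supports of the codewords supported in $S$. By (2), the active set of $\bar S$ in the dual code is the complement of $T(S)$. Hence

$$
\nu(S\cap T(S))=\nu(S),\qquad |T(S)|\ge\nu(S),\qquad n-|T(S)|\ge\nu^\perp(\bar S). \tag{4}
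$$

The Reed–Muller code $RM(r,m)$ consists of the Boolean functions of degree at most $r$ in $m$ variables [4]. It has length $2^m$, minimum distance $2^{m-r}$, rate $\rho(r,m)=2^{-m}\sum_{i\le r}\binom mi$, and dual $RM(m-r-1,m)$. A code is *doubly transitive* if its automorphism group can map any ordered pair of distinct coordinates to any other.

We call $C$ an *RM-type code* if there are an order $r$ and doubly transitive codes $C_-,C_+$ with

$$
RM(r-1,m)\subseteq C_-\subseteq C\subseteq C_+\subseteq RM(r,m),\qquad \dim C_+-\dim C_-\le m. \tag{5}
$$

*Example:* Every Reed–Muller code is RM-type, with $C_-=C=C_+$. Section V-B gives RM-type codes of every dimension.

The class is closed under duality. Consecutive Reed–Muller rates differ by at most $m^{-1/2}$. For $R\in[\kappa,1-\kappa]$, Chebyshev's inequality therefore gives $r=m/2+O(\sqrt m)$.

## III. Previous Work

Formula (1) replaced Lacharme's minimum-distance bound [3]. Skorski, Soto and Günlü [6] gave related spectral formulas for other distances from uniformity.

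The closest results on long structured codes rest on Samorodnitsky's inequality [7], [8], which in our notation reads

$$
k-\mathrm H_C(h)\le\Phi(1-h). \tag{6}
$$

Kudekar et al. [11] proved that Reed–Muller codes achieve erasure capacity. Together with (6), this gives the weight bound $\mathfrak A_i\le 2^{o(n)}(2^{1-R}-1)^{-i}$ of Hązła, Samorodnitsky and Sberlo [8]. Pathegama and Barg [9], [10] developed the consequences for smoothing and extraction. In particular, their results give $k-\mathrm H_C(h)\to0$ when the limiting rate is below $h$. Recent work sharpens the finite-length erasure analysis [12] and extends erasure comparisons to other channels [13].

No improvement in erasure performance can make (6) answer our question. Indeed, $\nu(S)\ge\max(0,|S|-n+k)$ for every code. At constant rate, the right side of (6) is therefore $\Omega(\sqrt n)$ whenever $|nh-k|=O(\sqrt n)$.

We instead study when the proof of (6) is close to equality. We use Marton's sequential coupling [16] and the idea of revealing coordinates in random order, familiar from pinning arguments [17]. The matching converse, Lemma 5, adapts the bounds on undetected error of Abdel-Ghaffar [14] and Ashikhmin and Barg [15], and we claim no novelty for it. The two-term form of the answer resembles that of partition functions at first-order phase transitions [21].

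## IV. Determining the Output Min-Entropy

In (3), the sets with $\nu(S)=0$ contribute at most $2^{-k}$, and those with $\nu^\perp(\bar S)=0$ contribute at most $2^{-nh}$. We call all other sets *mixed*, and our task is to show that they contribute very little. We first recall four published results.

**Lemma 1 (from [11], [18], [19]).**

(a) [11] There is an absolute constant $c_0>0$ with the following property. For every doubly transitive code with $0<k<n$, the function $\phi=\Phi'/n$ increases from 0 to 1 on $[0,1]$ and satisfies $\phi'\ge c_0\ln(n-1)\,\phi(1-\phi)$.

(b) [11] For Reed–Muller codes of growing length with rates tending to $R\in(0,1)$, we have $\pi_p(\nu\ge1)\to0$ for every fixed $p<1-R$.

(c) (Tillich and Zémor [18]) Let $\Omega$ be an increasing family of sets. Suppose that every member which leaves $\Omega$ upon deletion of some element has at least $b$ such elements. If $0<p<q<1$ and $\pi_q(\Omega)\le1/2$, then
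$$\pi_p(\Omega)\le\exp\left(-b\left(\sqrt{\ln(1/p)}-\sqrt{\ln(1/q)}\right)^2\right).$$

(d) (Wei [19]) For $0\le j\le r$ and $1\le t\le\dim RM(r-j,m-j)$, the codes $RM(r,m)$ and $RM(r-j,m-j)$ have the same $d_t$.

To measure closeness to equality, define the *slack* of two sets by
$$\sigma(X,Y)=\nu(X)+|Y\setminus X|-\nu(Y).$$
We say that $Z$ lies *between* $X$ and $Y$ if $X\cap Y\subseteq Z\subseteq X\cup Y$. To *switch* a coordinate is to change its membership in a set.

**Lemma 2.**

(a) The slack is nonnegative, and switching one coordinate of $Y$ changes it by at most 1.

(b) We have $\sigma(X,Y)\le\sigma(X,Z)+\sigma(Z,Y)$, with equality if $Z$ lies between $X$ and $Y$.

(c) Let $\mathcal Z$ arise from $X$ by switching each coordinate of $X\triangle Y$ independently with probability $\theta$. Then $\mathbb E\,\sigma(X,\mathcal Z)\ge\theta^2\sigma(X,Y)$.

*Proof.* Part (a) holds because the increments of $\nu$ are 0 or 1. Part (b) follows by comparing $|Y\setminus X|$ with $|Z\setminus X|+|Y\setminus Z|$.

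For (c), let $g$ be a nonnegative submodular function on the subsets of a set $F$, and let $\mathcal F$ contain each element independently with probability $\theta$. Add the elements in a fixed order. An element's increment over its retained predecessors is at least its increment over all its predecessors. Hence
$$\mathbb E\,g(\mathcal F)\ge g(\varnothing)+\theta\,(g(F)-g(\varnothing))\ge\theta g(F).$$
For $P\subseteq Y\setminus X$ and $N\subseteq X\setminus Y$, the function $\sigma(X,(X\setminus N)\cup P)$ is nonnegative and submodular in each of $P$ and $N$. Apply the inequality once in each argument. ∎

Our first theorem is the *stability inequality*. It says that a random set which nearly saturates the erasure comparison has an active set supporting a large subcode.

**Theorem 1.** Let $C$ be any binary linear code, let $\lambda,\theta,\beta\in(0,1)$, and put
$$\psi(s)=\max(s-\lambda,0)+\theta\cdot\mathbf 1\{|s-\lambda|<\theta\}.$$
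Let $\mathcal S$ be a random subset of $I$ such that, for every $i$,

$$
\beta\le\mathbb P[i\in\mathcal S\mid\mathcal S\setminus\{i\}]\le1-\beta. \tag{7}
$$

Given an ordering of $I$, let $s_i$ be the conditional probability that $i\in\mathcal S$, given which predecessors of $i$ belong to $\mathcal S$. Suppose that, for every ordering,

$$
\Phi(\lambda)+\sum_i\mathbb E\,\psi(s_i)-\mathbb E\,\nu(\mathcal S)\le\Delta. \tag{8}
$$

Then $\mathcal T=T(\mathcal S)$ satisfies
$$\mathbb E\left[(1-\lambda)|\mathcal T|-\nu(\mathcal T)\right]\le\frac{54\,\Delta}{\beta\theta^3}.$$

*Proof.* Put $\Delta_1=2\Delta/(\beta\theta)$.

*Step 1: The active set is predictable in every ordering.* Fix an ordering and independent uniform variables $\mathcal U_i\in[0,1]$. Generate $\mathcal S$ sequentially, including $i$ when $\mathcal U_i\le s_i$. Define
$$\mathcal A=\{i:\mathcal U_i\le\lambda\},\qquad \mathcal V=\{i:s_i>\lambda\},\qquad \mathcal B=\{i:|s_i-\lambda|<\theta\}.$$
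The set $\mathcal A$ has law $\pi_\lambda$, and $\mathcal S$ lies between $\mathcal A$ and $\mathcal V$. Since $\mathcal U_i$ is independent of $s_i$, condition (8) becomes

$$
\mathbb E\,\sigma(\mathcal A,\mathcal S)+\theta\,\mathbb E|\mathcal B|\le\Delta. \tag{9}
$$

By (4), $\nu(\mathcal S)\le\nu(\mathcal A)+|(\mathcal S\cap\mathcal T)\setminus\mathcal A|$. By supermodularity,
$$\nu(\mathcal S)+|(\mathcal A\cap\mathcal T)\setminus\mathcal S|\le\nu(\mathcal S\cup\mathcal A)\le\nu(\mathcal A)+|\mathcal S\setminus\mathcal A|.$$
These two facts give

$$
|\mathcal S\setminus(\mathcal A\cup\mathcal T)|\le\sigma(\mathcal A,\mathcal S),\qquad
|(\mathcal A\cap\mathcal T)\setminus\mathcal S|\le\sigma(\mathcal A,\mathcal S). \tag{10}
$$

Membership of $i$ in $\mathcal T$, $\mathcal V$ and $\mathcal B$ is determined by $\mathcal S\setminus\{i\}$. Given $\mathcal S$, the variable $\mathcal U_i$ is uniform on $[0,s_i]$ if $i\in\mathcal S$, and on $(s_i,1]$ otherwise.

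Condition on $\mathcal S\setminus\{i\}$. If $i\in\mathcal V\setminus(\mathcal T\cup\mathcal B)$, then by (7), $i\in\mathcal S\setminus\mathcal A$ with probability at least $\beta(s_i-\lambda)/s_i\ge\beta\theta$. Likewise, if $i\in\mathcal T\setminus(\mathcal V\cup\mathcal B)$, then $i\in\mathcal A\setminus\mathcal S$ with probability at least $\beta\theta$. Summing over $i$ and using (9) and (10), we obtain

$$
\mathbb E|\mathcal T\triangle\mathcal V|\le\frac{2}{\beta\theta}\mathbb E\,\sigma(\mathcal A,\mathcal S)+\mathbb E|\mathcal B|\le\Delta_1. \tag{11}
$$

*Step 2: One random half predicts the active set on the other half.* For $F\subseteq I\setminus\{i\}$, let $\epsilon_i(F)$ be the least error probability in guessing whether $i\in\mathcal T$ from $\mathcal S\cap F$. Let $\bar\epsilon_i(x)$ be its average when $F$ contains each coordinate other than $i$ independently with probability $x$. This function is nonincreasing in $x$.

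Order the coordinates by independent uniform times in $[0,1]$. Averaging (11) over this ordering gives
$$\frac12\sum_i\bar\epsilon_i(1/2)\le\sum_i\int_0^1\bar\epsilon_i(x)\,dx\le\Delta_1 .$$
Let $\mathcal L$ have law $\pi_{1/2}$ and be independent of $\mathcal S$. The optimal guesses for the coordinates in $\mathcal L$ form a set $\mathcal G\subseteq\mathcal L$, determined by $\mathcal L$ and $\mathcal S\setminus\mathcal L$, with

$$
\mathbb E|\mathcal G\triangle(\mathcal T\cap\mathcal L)|=\frac12\sum_i\bar\epsilon_i(1/2)\le\Delta_1. \tag{12}
$$

*Step 3: Replacing $\mathcal S$ by $\mathcal T$ on that half creates little slack.* Given $\mathcal L$, run Step 1 with an ordering that puts $\mathcal L$ last. The conditional law of $\mathcal S$ does not depend on $\mathcal L$, so (9), (11) and (12) all hold. The set $\mathcal M=\mathcal G\triangle(\mathcal V\cap\mathcal L)$ therefore has $\mathbb E|\mathcal M|\le2\Delta_1$.

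For any set $X$, write $\langle X\rangle=(\mathcal S\setminus\mathcal L)\cup(X\cap\mathcal L)$. Obtain $\mathcal Z$ from $\langle\mathcal A\rangle$ by switching those $i\in\langle\mathcal A\rangle\triangle\langle\mathcal G\rangle$ for which
$$\lambda-\theta\lambda<\mathcal U_i\le\lambda+\theta(1-\lambda).$$
Condition on $\mathcal L$, $\mathcal A$ and $(\mathcal U_i)_{i\notin\mathcal L}$. This fixes $\langle\mathcal A\rangle$ and $\langle\mathcal G\rangle$, and the switches are independent with probability $\theta$. Lemma 2(c) gives
$$\theta^2\,\mathbb E\,\sigma(\langle\mathcal A\rangle,\langle\mathcal G\rangle)\le\mathbb E\,\sigma(\langle\mathcal A\rangle,\mathcal Z).$$

Consider a switched coordinate $i\notin\mathcal B\cup\mathcal M$. If it was added, then $s_i\ge\lambda+\theta\ge\mathcal U_i$, so $i\in\mathcal S$. If it was removed, then $s_i\le\lambda-\theta<\mathcal U_i$, so $i\notin\mathcal S$. Undoing the switches in $\mathcal B\cup\mathcal M$ thus leaves a set between $\langle\mathcal A\rangle$ and $\mathcal S$. Moreover, $\langle\mathcal A\rangle$ lies between $\mathcal A$ and $\mathcal S$. By Lemma 2(a), (b) and (9),
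$$\mathbb E\,\sigma(\langle\mathcal A\rangle,\mathcal Z)\le\mathbb E\,\sigma(\mathcal A,\mathcal S)+\mathbb E|\mathcal B|+\mathbb E|\mathcal M|\le3\Delta_1 .$$

Since $\mathcal S$ lies between $\langle\mathcal A\rangle$ and $\langle\mathcal V\rangle$, the same parts of Lemma 2 give
$$
\begin{aligned}
\sigma(\mathcal S,\langle\mathcal T\rangle)
&\le\sigma(\langle\mathcal A\rangle,\langle\mathcal V\rangle)+|\mathcal T\triangle\mathcal V|\\
&\le\sigma(\langle\mathcal A\rangle,\langle\mathcal G\rangle)+|\mathcal M|+|\mathcal T\triangle\mathcal V|.
\end{aligned}
$$
Consequently, $\mathbb E\,\sigma(\mathcal S,\langle\mathcal T\rangle)\le6\Delta_1/\theta^2$.

*Step 4: Passing to all coordinates.* Given $\mathcal S$, the set $\langle\mathcal T\rangle$ arises by switching each coordinate of $\mathcal S\triangle\mathcal T$ independently with probability $1/2$. Lemma 2(c) yields $\mathbb E\,\sigma(\mathcal S,\mathcal T)\le24\Delta_1/\theta^2$. By Lemma 2(b) and (9),
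$$\mathbb E\left[|\mathcal T\setminus\mathcal A|-\nu(\mathcal T)\right]\le\mathbb E\,\sigma(\mathcal A,\mathcal T)\le25\Delta_1/\theta^2 .$$
Independence of $\mathcal U_i$ and $s_i$ gives $\mathbb E|\mathcal V\setminus\mathcal A|=(1-\lambda)\mathbb E|\mathcal V|$. With (11), this implies
$$(1-\lambda)\mathbb E|\mathcal T|\le\mathbb E|\mathcal T\setminus\mathcal A|+2\Delta_1 .$$
The expectation in the theorem is therefore at most $27\Delta_1/\theta^2$. ∎

To apply Theorem 1, we compare two scales. The erasure threshold of an RM-type code has width $O(1/m)$. In contrast, a subcode supported on, say, half of the coordinates has a rate smaller by $\Omega(1/\sqrt m)$. The next lemma gives both estimates in the form we need.

**Lemma 3.** Let $C$ satisfy (5), with $R\in[\kappa,1-\kappa]$ and $m$ sufficiently large. Write $\rho_j=\rho(r-j,m-j)$.

(a) For $0\le g\le1-R$, we have $\Phi(1-R-g)\le O(n/m)\,2^{-c_1mg}$.

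(b) If $0\le j\le r$ and $|T|\le2^{-j}n$, then $\nu(T)\le\rho_j|T|$. This holds for every subcode of $RM(r,m)$.

(c) Put $F(u)=u\min\{1,m^{-1/2}\log(n/u)\}$ and $F(0)=0$. There is $c_2\in(0,1]$ such that every $T\subseteq I$ satisfies
$$R|T|-\nu(T)\ge c_2F\big(\min\{|T|,n-|T|\}\big)-m .$$

*Proof.* (a) Apply Lemma 1(a) to $C_+$, whose rate is $R_+\le R+m/n$. Let $w=c_0\ln(n-1)$, and choose $p_0$ with $\phi(p_0)=1/2$. Integrating the differential inequality gives
$$\phi(p)\le e^{w(p-p_0)},\qquad 1-\phi(p)\le e^{-w(p-p_0)} .$$
Thus $R_+=\int_0^1\phi\ge1-p_0-1/w$. Since $C\subseteq C_+$,
$$\Phi(1-R-g)\le\frac nw\,e^{w(1-R-g-p_0)}\le\frac nw\,e^{1+wm/n}e^{-wg}.$$

(b) For a doubly transitive code $D$ of rate $R_D$, put $e_D(T)=R_D|T|-\nu_D(T)$. This function is submodular, so its minimizers are closed under union. The largest minimizer is invariant under all automorphisms, hence is empty or contains every coordinate. The function vanishes on both of these sets, so $e_D\ge0$.

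Let $t\ge1$ be the dimension of the subcode of $RM(r,m)$ supported in $T$, and let $k'=\dim RM(r-j,m-j)$. By Lemma 1(d), $RM(r,m)$ has $d_{k'}=2^{m-j}\ge|T|$, so $t\le k'$. Lemma 1(d) and the inequality $e_D\ge0$ for $D=RM(r-j,m-j)$ now give $|T|\ge d_t\ge t/\rho_j$.

(c) Let $D$ be any doubly transitive code between $RM(r-1,m)$ and $RM(r,m)$, with rate in $[\kappa/2,1-\kappa/2]$. We prove the bound for $e_D$ without the term $-m$. This suffices because $R|T|-\nu(T)\ge e_{C_+}(T)-m$.

The dual of $D$ satisfies the same assumptions with $m-r$ in place of $r$, and (2) gives $e_{D^\perp}(\bar T)=e_D(T)$. We may thus assume $1\le u=|T|\le n/2$.

For $j\le\sqrt m$, Stirling's formula and $r=m/2+O(\sqrt m)$ give
$$\rho_j-\rho_{j+1}=2^{j-m}\binom{m-j-1}{r-j}\ge\frac{c_3}{\sqrt m}.$$
Also $\rho_0\le R_D+m^{-1/2}$. Taking $j=\lfloor\min\{\log(n/u),\sqrt m\}\rfloor$ in (b), we obtain
$$e_D(T)\ge\frac{(c_3j-1)u}{\sqrt m}.$$
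Put $j_0=\lceil2/c_3\rceil$.

*Case 1: $u\le2^{-j_0}n$.* Then $j\ge j_0$, and $e_D(T)\ge(c_3/4)F(u)$.

*Case 2: $x=u/n$ lies in $(2^{-j_0},1/2]$.* Let $\alpha$ be a uniformly random automorphism of $D$. By double transitivity, the events $\{i\in\alpha T\}$ have probability $x$ and nonpositive pairwise covariances. For any set $Y$, the size $|Y\cap\alpha T|$ therefore has mean $x|Y|$ and variance at most $n$. Some $\alpha$ brings it within $\sqrt n$ of its mean.

Repeating this choice gives an intersection $Y$ of $j_0+1$ images of $T$ with $|Y|=x^{j_0+1}n+O(\sqrt n)$. Case 1 applies to $Y$ and gives $e_D(Y)=\Omega(n/\sqrt m)$. Submodularity and nonnegativity give $e_D(Y)\le(j_0+1)e_D(T)$. Since $F(u)\le n/\sqrt m$, the claim follows. ∎

We can now bound the mixed sets at the critical point $h=R$. By duality, it is enough to consider those of size at most $n-k$.

**Lemma 4.** Let $C$ be RM-type with $R\in[\kappa,1-\kappa]$. Put $z=2^{1-R}-1$ and
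$$\Omega_t=\{S:\nu(S)=t,\ |S|\le n-k\}.$$
Then, as $m\to\infty$,
$$\sum_{t\ge1}2^t\pi_z(\Omega_t)\le2^{-n^{1/2-o(1)}} .$$

*Proof.* There are at most $n$ nonzero terms, so we bound each one separately. Let $\gamma>0$ be the minimum of $1-R-(2^{1-R}-1)$ over $R\in[\kappa,1-\kappa]$, and let $q=z+\gamma/2$.

For large $m$, we have $\pi_q(\nu\ge1)\le1/2$. Otherwise, a subsequence of counterexamples with convergent rates would contradict Lemma 1(b) for the codes $RM(r,m)\supseteq C$.

If deleting one element moves $S$ out of the increasing family $\{\nu\ge t\}$, then $\nu(S)=t$. Each element of $S\cap T(S)$ then has this effect, and there are at least $d_t$ of them. Lemma 1(c) gives

$$
\pi_z(\nu\ge t)\le2^{-2c_4d_t}. \tag{13}
$$

By Chebyshev's inequality, $\rho_j\le c_4$ for some $j=O(\sqrt m)$. Fix a constant $J\ge1$ with $2^{-J\sqrt m}\le c_42^{-j}$.

*Case 1: $t\le2^{-J\sqrt m}n$.* We have $t\le c_4d_t$. This follows from Lemma 3(b) if $d_t\le2^{-j}n$, and from the choice of $J$ otherwise. By (13),
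$$2^t\pi_z(\Omega_t)\le2^{-c_4d_t},\qquad d_t\ge2^{m-r}\ge n^{1/2-o(1)} .$$

*Case 2: $t>2^{-J\sqrt m}n$ and $\Omega_t\ne\varnothing$.* Let $\delta(S)$ be the Hamming distance from $S$ to $\Omega_t$. On $\Omega_t$, (2) gives $\nu^\perp(\bar S)\ge t$. A switch changes each of $\nu(S)$ and $\nu^\perp(\bar S)$ by at most 1. Hence, by (4), every $S$ satisfies

$$
\nu(S)\le t+\delta(S),\qquad \min\{|T(S)|,n-|T(S)|\}\ge t-\delta(S). \tag{14}
$$

In particular $t\le n/2$, so $\ell=\log(n/t)$ lies in $[1,J\sqrt m]$.

For $u\le t$, we have $F(u)\ge u\ell/(J\sqrt m)$. Since $F$ is concave and nonnegative on $[0,n]$, we also have $F(u)\ge F(t)/2$ for $t\le u\le n/2$. Lemma 3(c) and (14) thus give

$$
R|T(S)|-\nu(T(S))\ge\tau\,(t-\delta(S))-m,\qquad \tau=\frac{c_2\ell}{2J\sqrt m}\le1. \tag{15}
$$

Let $\mathcal S$ have the law
$$\mu(S)=Q^{-1}\pi_z(S)\,2^{\nu(S)-\delta(S)},$$
where $Q$ is the normalizing constant. Since $Q\ge2^t\pi_z(\Omega_t)$, it suffices to show that $\Lambda=\max(0,-\log Q)$ is large.

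A switch changes $\nu-\delta$ by at most 2, so (7) holds with $\beta$ depending only on $\kappa$. By the definition of $\mu$ and (14), the relative entropy $\mathrm D=\mathrm D(\mu\|\pi_z)$ satisfies

$$
\mathrm D\le\mathbb E\,\nu(\mathcal S)-\mathbb E\,\delta(\mathcal S)+\Lambda\le t+\Lambda. \tag{16}
$$

Choose
$$\theta=\gamma^2/4,\qquad g=\frac{\ell}{c_1m},\qquad \lambda=1-R-g .$$
For large $m$ we have $g\le\theta/2$, and Lemma 3(a) gives $\Phi(\lambda)=O(t/m)$. Writing $\mathrm{kl}$ for binary relative entropy in bits, we claim that

$$
\psi(s)\le(1+2g/\theta)\,\mathrm{kl}(s\|z)\qquad(0\le s\le1). \tag{17}
$$

For $s\le\lambda-\theta$, the left side is zero. For $|s-\lambda|<\theta$, we have $s-z\ge\gamma/2$, and Pinsker's inequality gives $\mathrm{kl}(s\|z)\ge2\theta\ge\psi(s)$. For $s\ge\lambda+\theta$, use $\log(1+z)=1-R$ to obtain
$$\mathrm{kl}(s\|z)=s-(1-R)+\mathrm{kl}\left(s\,\Big\|\,\frac{2z}{1+z}\right)\ge s-\lambda-g\ge(1-g/\theta)\,\psi(s).$$
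This proves (17).

In every ordering, the chain rule gives $\mathrm D=\sum_i\mathbb E\,\mathrm{kl}(s_i\|z)$. By (16) and (17), condition (8) therefore holds with
$$\Delta=\Phi(\lambda)+(1+2g/\theta)\mathrm D-\mathbb E\,\nu(\mathcal S)\le2\Lambda-\mathbb E\,\delta(\mathcal S)+O(\ell t/m).$$
Put $K=54/(\beta\theta^3)$. Since $1-\lambda\ge R$, Theorem 1 and (15) yield
$$\tau t-\tau\,\mathbb E\,\delta(\mathcal S)-m\le2K\Lambda-K\,\mathbb E\,\delta(\mathcal S)+O(\ell t/m).$$
As $\tau\le1\le K$, this implies
$$\tau t\le2K\Lambda+O(\ell t/m)+m .$$
The left side has order $\ell t/\sqrt m$, and $t\ge n^{1-o(1)}$. The last two terms on the right are negligible in comparison. Hence $\Lambda=\Omega(\ell t/\sqrt m)$, and
$$2^t\pi_z(\Omega_t)\le Q=2^{-\Lambda}\le2^{-n^{1-o(1)}}.\qquad ∎$$

The last ingredient is the converse, which does not need linearity.

**Lemma 5 (adapted from [14], [15]).** Let $f:\{0,1\}^n\to\{0,1\}^k$ be any function, with $k/n\in[\kappa/2,1-\kappa/2]$. For all $0<h<1$,
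$$P_f(h)\ge(1-e^{-c_5n})\left(2^{-k}+2^{-nh}\right).$$

*Proof.* Draw a uniform vector $\mathcal X$ and an independent set $\mathcal S$ with law $\pi_z$. Obtain $\mathcal X'$ by resampling the bits outside $\mathcal S$ uniformly. Given $\mathcal X$, the vector $\mathcal X'$ is an $h$-source, because $(1+z)/2=2^{-h}$.

Given $\mathcal S$ and the bits on $\mathcal S$, the two vectors are independent and identically distributed. Their images then collide with probability at least $2^{-k}$, and the vectors themselves collide with probability $2^{|\mathcal S|-n}$. Thus

$$
P_f(h)\ge\mathbb P[f(\mathcal X')=f(\mathcal X)]\ge\sum_S\max\left\{2^{-k}\pi_z(S),\,2^{-nh}\pi_{z^\perp}(\bar S)\right\}. \tag{18}
$$

Suppose $h\in[\kappa/4,1-\kappa/4]$. Use the first entry of the maximum when $|S|\le(1-h)n$, and the second otherwise. The gaps $1-h-z$ and $h-z^\perp$ are bounded away from zero, so Hoeffding's inequality gives the claim.

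For other $h$, one of $2^{-k}$ and $2^{-nh}$ exceeds the other by a factor of at least $2^{\kappa n/4}$. The sum in (18) is at least the larger one, which again suffices. ∎

We now combine these results into the main theorem.

**Theorem 2.** Fix $\kappa,a\in(0,1/2)$, and let $m$ be sufficiently large in terms of them. Let the $[n,k]$-code $C$ be an RM-type code of length $2^m$ with rate in $[\kappa,1-\kappa]$, or such a code with one coordinate deleted. Then, for every $0<h<1$,

$$
\left|\mathrm H_C(h)+\log\left(2^{-k}+2^{-nh}\right)\right|\le2^{-n^a}. \tag{19}
$$

Moreover, $\mathrm H_f(h)\le\mathrm H_C(h)+2^{-n^a}$ for every function $f:\{0,1\}^n\to\{0,1\}^k$.

*Proof.* Let $M(h)$ be the sum of $\omega_h(S)$ over the mixed sets. By (3),

$$
P_C(h)\le2^{-k}+2^{-nh}+M(h). \tag{20}
$$

First let $n=2^m$ and $h=R$. Lemma 4 bounds the contribution of the mixed sets with $|S|\le n-k$. The remaining sets have $|\bar S|<k$. Lemma 4 for $C^\perp$ bounds their contribution through the second expression in (3). Hence
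$$M(R)\le2^{-k}\,2^{-n^{1/2-o(1)}} .$$
If $|nh-k|\le3n^a$, then $\omega_h(S)\le2^{O(n^a)}\omega_R(S)$ for every $S$. Since $a<1/2$, we get $M(h)\le2^{-k-3n^a}$ in this range.

Deleting a coordinate $i$ preserves $k$ and replaces $\nu(S)$ by $\nu(S\cup\{i\})$. By (2), $S$ is mixed for the new code exactly when $S\cup\{i\}$ is mixed for the old one. Its weight is $\omega_h(S\cup\{i\})/z$. In both cases, with $n$ denoting the actual length, we therefore have
$$M(h)\le2^{-k-2n^a}\qquad\text{whenever }|nh-k|\le2n^a .$$

It remains to treat $h$ outside this interval. At its upper endpoint, (20) gives $2^kP_C(h)\le1+2^{1-2n^a}$. This bound persists for larger $h$, because $2^kP_C(h)=W_C(z)$ is nonincreasing in $h$. At the lower endpoint, (20) gives the same bound for $2^{nh}P_C(h)=W_{C^\perp}(z^\perp)$. That function is nondecreasing in $h$, so the bound persists for smaller $h$. Thus, for all $h$,
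$$P_C(h)\le\left(1+2^{1-2n^a}\right)\left(2^{-k}+2^{-nh}\right).$$
Together with Lemma 5, this proves both assertions. ∎

At $h=R$, Theorem 2 says that
$$W_C(2^{1-R}-1)=2+o(1).$$
For example, the self-dual Reed–Muller codes satisfy $W_C(\sqrt2-1)\to2$. For all the codes of the theorem, it follows that
$$\mathfrak A_i\le(1+o(1))\,(2^{1-R}-1)^{-i}$$
uniformly in $i$. This replaces the factor $2^{o(n)}$ in the bound of [8] quoted above by $1+o(1)$.

The subcode estimate in Lemma 3(c) is essential. The direct sum of two copies of $C$ has the same erasure entropy per coordinate as $C$, but its weight enumerator at the critical point tends to 4.

## V. Selection of the Correctors

### A. Required Input Min-Entropy

Following [1], we require $\mathrm H_f(h)\ge k-\eta$, which ensures min-entropy at least $1-\eta$ for each output bit. Put
$$L_\eta=-\log(2^\eta-1).$$

**Corollary 1.** Fix $0<b<1/2$, and let $2^{-n^b}\le\eta\le1$. For $m$ sufficiently large in terms of $\kappa$ and $b$, every code in Theorem 2 meets the requirement when
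$$nh\ge k+L_\eta+1/n .$$
No function from $n$ to $k$ bits meets it when $nh\le k+L_\eta-1/n$.

*Proof.* The function $x\mapsto\log(1+2^{-x})$ is decreasing and equals $\eta$ at $L_\eta$. At $L_\eta\pm1/n$, it differs from $\eta$ by $\Omega(\eta/n)$. This exceeds the errors in Lemma 5 and in (19), if we choose $b<a<1/2$. ∎

### B. Construction of Nested and Cyclic Correctors

Reed–Muller dimensions are far apart, so we fill the gaps with affine-invariant codes, as studied by Kasami, Lin and Peterson [20].

Identify the $n=2^m$ coordinates with $\mathbb F_{2^m}$. Partition the exponents $0,\dots,n-1$ into classes under cyclic rotation of their $m$ binary digits. For a class $O$ of size $s$ with least element $e$, define
$$V_O=\{x\mapsto\mathrm{Tr}_{\mathbb F_{2^s}/\mathbb F_2}(\xi x^e):\xi\in\mathbb F_{2^s}\},$$
where $0^0=1$. This space has dimension $s\le m$. The code $RM(r,m)$ is the direct sum of the spaces $V_O$ whose exponents have at most $r$ ones [4, Ch. 13].

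Order the classes by their number of ones, breaking ties by $e$. List a basis of each $V_O$ in turn as the rows of an $n\times n$ matrix $\boldsymbol G_m$. This takes time polynomial in $n$.

**Lemma 6.** For every $1\le k\le n$, the first $k$ rows of $\boldsymbol G_m$ generate an RM-type code. If row $k$ ends a class, deleting the column $x=0$ gives a cyclic code.

*Proof.* A sum of an initial sequence of the spaces $V_O$ lies between $RM(r-1,m)$ and $RM(r,m)$ for some $r$. It is invariant under $x\mapsto\alpha x$ for $\alpha\ne0$, since each $V_O$ is. It is invariant under translations, since translating a function of degree at most $r$ changes it by an element of $RM(r-1,m)$. It is therefore doubly transitive.

Consecutive such sums differ in dimension by at most $m$, which gives (5) for every $k$. Ordering the nonzero coordinates by powers of a primitive element turns multiplicative invariance into cyclicity. ∎

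This gives the following selection rule. For fixed $h\in(0,1)$, a target $\eta$ as in Corollary 1, and sufficiently large $m$, take the first

$$
k=\lfloor nh-L_\eta-1/n\rfloor \tag{21}
$$

rows of $\boldsymbol G_m$. By Corollary 1, this corrector meets the requirement.

Discarding an output bit never increases $k-\mathrm H_f(h)$, so the corollary also excludes all output lengths of at least $nh-L_\eta+1/n$. The value (21) is thus the largest achievable by any function of $n$ bits, unless $nh-L_\eta$ lies within $1/n$ of an integer. In that case it is at most one bit short.

For a cyclic implementation, use length $n=2^m-1$ in (21) and round $k$ down to the end of a class. The result is at most $m$ output bits short of the optimum.

### C. Comparison With Computed Correctors

Table I compares the limiting value $(k+L_\eta)/n$ with the two Reed–Muller thresholds reported in [1]. It is an illustration only, since our proofs do not cover specific short lengths.

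**Table I. Required input min-entropy for $\eta=0.001$, where $L_\eta\approx10.494$.**

| Corrector | Computed in [1] | $(k+L_\eta)/n$ | Difference per block |
|---|---|---|---|
| $[256,93,32]$ | 0.407964 | 0.404274 | 0.94 bits |
| $[512,130,64]$ | 0.274447 | 0.274402 | 0.02 bits |

## VI. Conclusion

For independent raw bits and rates bounded away from 0 and 1, long Reed–Muller correctors attain the best possible worst-case output min-entropy up to a vanishing fraction of one bit per block. That min-entropy is given by the closed formula (19), so their weight distributions are not needed. The same holds for explicit nested and cyclic codes between consecutive Reed–Muller codes.

Two questions remain open. One is to make the error bound effective at practical lengths. The other is whether (19) holds for the BCH and quadratic residue codes that also appear among the best correctors in [1]. Theorem 1 applies to them, but we lack the estimates on supported subcodes that Wei's theorem supplies here.
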